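\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{Q}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dis}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\rb}{\rho_{\mathrm{b}}}
\newcommand{\rc}{\rho_{\mathrm{c}}}

\title{When Does BinaryConnect Find A Quantized Minimizer?\\ Sharp Thresholds For Training With A Learned Scale}
\author{Claude}
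\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BinaryConnect and BinaryRelax quantize $n$ weights to a finite alphabet times a learned scale. We ask for which condition numbers $\kappa$ they stay bounded on every smooth strongly convex loss, and for which they find the minimizer when it is already quantized. BinaryConnect stays bounded exactly when $\rho=(\kappa-1)/(\kappa+1)$ is less than the cosine of the covering angle of the quantization set. Above this value, a single loss makes it diverge exponentially from every initial point, at every constant learning rate. The threshold on $\rho$ for finding a quantized minimizer divides all symmetric alphabets into three classes. It has order $1/n$ for alphabets without zero, order $1/\sqrt{\log n}$ for the ternary alphabet, and order $n^{-1/4}$ for every other alphabet with zero. For binary weights we compute it exactly in each dimension. Finally, relaxation with parameter $\lambda$ gives the dimension-free guarantees $2\sqrt{1+\lambda}/(2+\lambda)$ and $\sqrt{1+2\lambda}/(1+\lambda)$ for the two thresholds, and both are best possible.
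\end{abstract}

\section{Introduction}
A low-bit network commonly stores each layer as a vector of short codes together with one real scaling factor. Training then means minimizing a loss $f$ over
\[
\Q=\{s\,b:\ s\ge0,\ b\in\A^n\},\qquad \A=\{\pm q_1,\dots,\pm q_m\},\quad 0\le q_1<\dots<q_m,
\]
where $n\ge2$ and $q_m>0$. The best known alphabets are the binary one, $\{\pm1\}$, and the ternary one, $\{0,\pm1\}$. Since the scale is free, $\Q$ is a finite union of lines. The BinaryRelax method of Yin, Zhang, Lyu, Osher, Qi and Xin \cite{br} runs
\begin{equation}\label{eq:iter}
x^k=\frac{y^k+\lambda\,\proj(y^k)}{1+\lambda},\qquad y^{k+1}=y^k-\gamma_k\nabla f(x^k).
\end{equation}
Phase I uses finite values of $\lambda$. Phase II uses $\lambda=\infty$, that is, $x^k=\proj(y^k)$. This is BinaryConnect \cite{bc} with a learned scale, as in \cite{xnor}. The convergence theorem of \cite{br} concerns Phase II and assumes an approximate orthogonality condition along the trajectory. It does not say which losses produce such trajectories.

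Other analyses leave this open as well. Li et al.\ \cite{li} obtained an error floor on a fixed lattice, and Lin et al.\ \cite{lin} obtained one for a closely related pruning scheme. Both assume bounded gradients, which rules out a runaway scale from the start. Bai et al.\ \cite{bai} and Dockhorn et al.\ \cite{dock} interpreted BinaryConnect as dual averaging. What it means for the weights to rest or to oscillate on a fixed grid is studied in \cite{bai,eamaz}. The closest work is that of Long, Yin and Xin \cite{long}, who treat a scale-invariant teacher--student model over the binary and ternary sets $\Q$. For a teacher outside $\Q$, they prove that the normalized quantized weights fail to converge, and that they revisit the optimum when the teacher is close to $\Q$. They also sort the coordinates to show that ternary iterates have at most $n$ limit points. For iterative thresholding, which keeps no float weights, sharp restrictions on the condition number were found by Liu and Barber \cite{liu}. We know of no such result for (\ref{eq:iter}).

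In this paper, we examine (\ref{eq:iter}) in what should be its easiest setting. The loss is smooth and strongly convex with condition number $\kappa$, and the learning rate is as small as we like. \emph{Must the weights stay bounded? If the unconstrained minimizer already lies in $\Q$, must they converge to it?} Both answers are negative. We locate the thresholds $\rb$ and $\rc$ on $\rho=(\kappa-1)/(\kappa+1)$ at which the two properties are lost; see Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Phase & Alphabet & Boundedness $\rb$ & Convergence $\rc$\\
\hline
II & binary & $n^{-1/2}$ & $\big(1+(n-1)(\sqrt n+1)^2\big)^{-1/2}$\\
II & any without $0$ & $\asymp n^{-1/2}$ & $\asymp n^{-1}$\\
II & ternary & $\sim2/\sqrt{\log n}$ & $\asymp1/\sqrt{\log n}$\\
II & any other with $0$ & $\asymp1/\sqrt{\log n}$ & $\asymp n^{-1/4}$\\
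\hline
I & infimum over $\A$ and $n$ & $2\sqrt{1+\lambda}/(2+\lambda)$ & $\sqrt{1+2\lambda}/(1+\lambda)$\\
\hline
\end{tabular}
\caption{The thresholds proved in this paper.}\label{tab}
\end{table}

With a million binary weights, a condition number of $1.003$ already allows exponential divergence. The ternary alphabet is the only one whose convergence threshold does not decay like a power of $n$. Removing its zero makes the threshold polynomially small, and so does adding more levels.

Section \ref{sec:def} defines the thresholds and describes the geometry of $\Q$. Section \ref{sec:ex} presents the losses on which training fails. Section \ref{sec:conv} constructs the Lyapunov functions and states the main theorems, and section \ref{sec:rem} concludes. The proofs are collected in the appendix.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\one$ for a vector of ones, and we set $\sign(0)=0$. By $\proj(y)$ we mean any point of $\Q$ nearest to $y$. All results hold however ties are broken. The letters $c,C$, with or without numerical subscripts, denote positive constants that depend only on $\A$. The symbol $\asymp$ means equality up to such constants.

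\section{Two Thresholds}\label{sec:def}
\subsection{The class of losses}
Multiplying $f$ by a positive constant only rescales the learning rate. Hence it is enough to consider, for $0\le\rho<1$, the class $\F_\rho$ of $(1-\rho)$-strongly convex functions with $(1+\rho)$-Lipschitz gradient. These classes increase with $\rho$. For $f\in\F_\rho$ the map $x\mapsto\nabla f(x)-x$ is $\rho$-Lipschitz. So if $x^*$ denotes the minimizer of $f$ over $\R^n$, then
\begin{equation}\label{eq:sector}
\|\nabla f(x)-(x-x^*)\|\le\rho\|x-x^*\|,\qquad \|\nabla f(x)\|\le2\|x-x^*\|.
\end{equation}

\begin{definition}
Fix $\Q$ and $\lambda\in(0,\infty]$. Let $\rb(\Q,\lambda)$ be the supremum of those $\rho$ for which there is $\bar\gamma>0$ such that (\ref{eq:iter}) is bounded for every $f\in\F_\rho$, every constant learning rate $0<\gamma\le\bar\gamma$ and every $y^0$. Define $\rc(\Q,\lambda)$ in the same way, but consider only losses with $x^*\in\Q$ and require $x^k\to x^*$. For $\lambda=\infty$ we write simply $\rb$ and $\rc$.
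\end{definition}

\subsection{Quantization}
If $x=\proj(y)$, then
\begin{equation}\label{eq:proj}
\la y-x,x\ra=0,\qquad \la y,z\ra\le\|x\|\|z\|,\qquad \la y-z,x-z\ra\ge\tfrac12\|x-z\|^2\qquad(z\in\Q).
\end{equation}
The last inequality restates $\|y-x\|\le\|y-z\|$. Moreover, if $x=sb$ with $b\in\A^n$, then each $x_i$ is a point of $s\A$ nearest to $y_i$.

\begin{rem}
Quadratic models do not reveal the threshold $\rc$. Suppose $\nabla f(x)=H(x-x^*)$ with $0\prec H\preceq2I$ and $x^*\in\Q$. By (\ref{eq:proj}), a BinaryConnect step lowers $\la y-x^*,H^{-1}(y-x^*)\ra$ by at least $\gamma(1-2\gamma)\|x-x^*\|^2$, whatever the condition number.
\end{rem}

As in \cite{br}, let $\theta_{\min}$ be the least angle between two lines of $\Q$. We also need the covering angle $\theta_{\max}=\max_{y\ne0}\angle(y,\proj(y))\in(0,\pi/2)$. Put
\[
c_\Q=\cos\theta_{\max},\qquad \omega_j=\sqrt j-\sqrt{j-1},\qquad \Omega_n^2=\sum_{j=1}^n\omega_j^2=\tfrac14\log n+O(1).
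\]
Thus $c_\Q\|y\|\le\|\proj(y)\|\le\|y\|$.

\begin{lemma}[Angles]\label{lem:angles}
If $q_1>0$, then $n^{-1/2}\le c_\Q\le(q_m/q_1)n^{-1/2}$ and $\theta_{\min}\ge cn^{-1/2}$. If $q_1=0$, then $\Omega_n^{-1}\le c_\Q\le\sqrt{m-1}\,\Omega_n^{-1}$.
\end{lemma}

\begin{lemma}[Separation]\label{lem:gap}
If $x=\proj(y)\ne0$, then for all $i,j$,
\[
(x_i-x_j)(y_i-y_j)\ge\frac{(x_i^2-x_j^2)^2}{4\|x\|^2}.
\]
\end{lemma}

We claim no novelty for these two lemmas. Covering angles of scaled alphabets, including the order $1/\sqrt{\log n}$, are studied by Zadeh and Constantinides \cite{zadeh}. Separation estimates of the second kind underlie the exact quantization algorithm of Wei et al.\ \cite{wei}.

\section{Worst-Case Examples}\label{sec:ex}
\subsection{A loss with an axis}
Most of our examples come from one family. Given a unit vector $e$ and $\theta\in(0,\pi/2)$, let $\mathcal K$ be the circular cone with axis $e$ and half-angle $\theta/2$, and set
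\[
f_{e,\theta,\rho}(w)=\frac{1-\rho}{2}\|w\|^2+\rho\,\dis(w,\mathcal K)^2.
\]

\begin{lemma}\label{lem:cone}
The function $f=f_{e,\theta,\rho}$ belongs to $\F_\rho$ and has minimizer $0$. Furthermore:
\begin{itemize}
\item[(a)] If $\angle(w,e)=\theta$, then $\nabla f(w)=w-\rho\|w\|e$. When $\rho=\cos\theta$, this is the orthogonal projection of $w$ onto $e^\perp$.
\item[(b)] The component of $\nabla f(w)$ in $e^\perp$ is a nonnegative multiple of that of $w$.
\item[(c)] If $\rho\ge\cos\theta$ and $\angle(w,e)\ge\theta$, then $\la\nabla f(w),e\ra\le-(\rho-\cos\theta)\|w\|$.
\end{itemize}
\end{lemma}

\subsection{Persistent oscillation}
Without a zero level, many float weights can sit next to a change of sign at the same time. They can then take turns being wrong.

\begin{proposition}\label{prop:nozero}
Let $q_1>0$ and $q=q_m/q_1$. Then
\[
\rc\le(D_0^2+n-1)^{-1/2},\qquad\text{where } D_0=\frac{n-1+\sqrt{q^2+n-1}}{q}.
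\]
\end{proposition}

With a zero level and at least two nonzero magnitudes, a different mechanism appears. One float weight of size $\sqrt n$ can make the quantizer choose a coarser scale, at which about $\sqrt n$ other entries of $x^*$ cannot be represented.

\begin{proposition}\label{prop:multi}
If $q_1=0$ and $m\ge3$, then $\rc\le Cn^{-1/4}$.
\end{proposition}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Preliminaries}
The first lemma is an angle inequality that requires no assumption on the trajectory. Put
\[
\delta=\sin\frac{\theta_{\min}}2,\qquad \beta=\frac{\delta}{1+\delta},\qquad \rho_\circ=\frac{\beta}{\sqrt{\beta^2+\tan^2\theta_{\max}}}.
\]

\begin{lemma}[Angle inequality]\label{lem:key}
Let $x=\proj(y)$ and $z\in\Q$. Let $a\in\{1-\beta,1+\beta\}$ satisfy $(1-a)\la y-z,z\ra\ge0$. Then $g=y-az$ and $w=x-z$ satisfy
\[
\la g,w\ra\ge\rho_\circ\|g\|\|w\|,\qquad \la g,w\ra\ge\tfrac14\|w\|^2.
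\]
\end{lemma}

Alphabets with zero need a finer argument. For the next two lemmas, let $q_1=0$ and $x^*\in\A^n\setminus\{0\}$, and write
\[
q=q_m,\qquad R=\|x^*\|\in[q_2,q\sqrt n],\qquad u=x^*/R,\qquad v^\perp=v-\la v,u\ra u.
\]
A \emph{block} is a maximal set of indices on which $x^*$ is constant.

\begin{lemma}[Local structure]\label{lem:local}
There are constants $c_0,C_0,\epsilon_0$ with the following property, where $B=3C_0+1$. Let $0<\epsilon\le\epsilon_0$, let $x=sb=\proj(y)$ with $s\ge0$ and $b\in\A^n$, and suppose that
\[
\|x-x^*\|\le\epsilon R,\qquad \|y'-y\|\le\epsilon R^{-2}.
\]
Then there is $t\in[\frac12,2]$ for which $h=x-tx^*$ and $z=(y')^\perp$ satisfy the following.
\begin{itemize}
\item[(a)] Every nonzero element of $s\A-t\A$ has modulus in $[c_0,C_0]$. Also $|\la h,u\ra|\le C\epsilon\|h\|$ and $|\la y-x,u\ra|\le C\|h\|$.
\item[(b)] Within a block, $h_i>h_j$ implies $z_i>z_j$.
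\item[(c)] Call a block \emph{regular} if $tx_i^*\in s\A$ on it. On regular blocks $z_ih_i\ge h_i^2/4$, and on irregular blocks $h$ has no zero entry. A block on which $x^*=0$ is regular. If $m=2$, every block is regular.
\item[(d)] For all $x'\in t\A^n$, we have $\la z+tx^*-x',x-x'\ra\ge\frac14\|x-x'\|^2$.
\item[(e)] $\|z\|_\infty\le2R+B$, and $|z_i|>B$ implies $x_i=sq\,\sign(z_i)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Rank potential]\label{lem:pot}
Let $\Gamma_n=\Omega_n$ if $m=2$, and $\Gamma_n=n^{1/4}$ if $m\ge3$. There is a convex function $F\ge0$, depending only on $\A$ and $x^*$, that has at every $z\in\R^n$ a subgradient $g=g(z)$ with
\begin{equation}\label{eq:pot}
g_iz_i\ge0\ \text{ for all } i,\qquad \|g\|\le C\Gamma_n,\qquad \sum_i|g_i||u_i|\le C.
\end{equation}
In the situation of Lemma \ref{lem:local}, it also satisfies $\la g(z),h\ra\ge\|h\|$.
\end{lemma}

For ternary weights, $F$ is built from sorted $\ell_1$ norms \cite{slope} with weights $\omega_j$. For larger alphabets, further terms control the irregular blocks.

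\subsection{Main results}
In the first theorem, $\nabla f(x^k)$ may be replaced by $\nabla f(x^k)+\xi^k$, where $\xi^k$ has mean zero given the past and $\E\|\xi^k\|^2\le\sigma^2$. The learning rates are deterministic and positive.

\begin{theorem}[Boundedness]\label{thm:stab}
Let $\lambda=\infty$.
\begin{itemize}
\item[(i)] If $\rho<c_\Q$, $f\in\F_\rho$ and $\gamma_k\le c_\Q(c_\Q-\rho)/16$, then $\sup_k\E\|y^k\|^2<\infty$.
\item[(ii)] If $c_\Q\le\rho<1$, there is $f\in\F_\rho$ with the following property. For every $y^0$ and every bounded sequence $\{\gamma_k\}$ with $\sum_k\gamma_k=\infty$, almost surely $\|x^k\|\to\infty$ and
\[
\liminf_{k\to\infty}\ \|x^k\|\prod_{j<k}\big(1+c_\Q(\rho-c_\Q)\gamma_j\big)^{-1}>0.
\]
\end{itemize}
Moreover, $\rc\le\rb=c_\Q$. In particular, $\rb=n^{-1/2}$ for binary weights and $\rb=1/\Omega_n$ for ternary weights.
\end{theorem}

\begin{rem}
The proof uses only that $\Q$ is a closed cone with $0<\theta_{\max}<\pi/2$. It therefore covers layer-wise scales, for which $c_\Q$ is the minimum over the layers. Part (ii) also shows that approximate orthogonality cannot be dropped from the theorem of \cite{br}. That theorem bounds $\liminf_k\E\,\dis(0,\partial(f+\chi_\Q)(x^k))^2$, where $\chi_\Q$ is the indicator function of $\Q$. For $x^k\ne0$ this distance equals $|\la\nabla f(x^k),x^k\ra|/\|x^k\|$, and in (ii) it tends to infinity by strong convexity.
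\end{rem}

\begin{theorem}[Exact binary threshold]\label{thm:binary}
Let $\lambda=\infty$, $\rho<\rho_\circ$ and $\gamma_k=\gamma\le(\rho_\circ-\rho)/90$. If $f\in\F_\rho$ and $x^*\in\Q$, then $x^k\to x^*$ from every $y^0$. Hence $\rc\ge\rho_\circ$ for every alphabet. For binary weights, equality holds in every dimension:
\[
\rc=\big(1+(n-1)(\sqrt n+1)^2\big)^{-1/2}.
\]
\end{theorem}

\begin{theorem}[Three classes of alphabets]\label{thm:three}
For every alphabet $\A$,
\[
\rc\asymp
\begin{cases}
n^{-1}&\text{if } q_1>0,\\
(\log n)^{-1/2}&\text{if } q_1=0\text{ and } m=2,\\
n^{-1/4}&\text{if } q_1=0\text{ and } m\ge3.
\end{cases}
\]
\end{theorem}

When $x^k\to x^*\ne0$, the iterates eventually stay on the line through $x^*$. From then on, (\ref{eq:sector}) gives the linear rate $\|x^{k+1}-x^*\|\le(1-\gamma(1-\rho))\|x^k-x^*\|$ for $\gamma\le1$.

\begin{theorem}[Relaxation]\label{thm:relax}
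Let $0<\lambda<\infty$. For every alphabet and every $n$,
\[
\rb(\Q,\lambda)\ge\frac{2\sqrt{1+\lambda}}{2+\lambda},\qquad \rc(\Q,\lambda)\ge\frac{\sqrt{1+2\lambda}}{1+\lambda}.
\]
For binary weights, each threshold tends to its lower bound as $n\to\infty$.
\end{theorem}

In terms of $\kappa$, the two guarantees read $(\sqrt\kappa-1)(\sqrt{1+\lambda}-1)<2$ and $(\sqrt\kappa-1)(\sqrt{1+2\lambda}-1)<2$. They have the form of Strang's criterion for a Jordan product of matrices to be positive definite \cite{strang}, and their sufficiency rests on the classical device of adding two angles.

\section{Concluding Remarks}\label{sec:rem}
With a learned scale, strong convexity and a small learning rate ensure neither that BinaryConnect is bounded nor that it finds a quantized minimizer. Boundedness is decided by the covering angle alone. Convergence depends on how the quantizer switches between lines, and it singles out the ternary alphabet. A finite relaxation parameter removes the dimension from both guarantees.

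These are worst-case statements, and they do not predict the accuracy of a particular network. The results on $\rc$ assume exact gradients and the exact projection. The periodic examples behind Proposition \ref{prop:nozero} and Theorem \ref{thm:relax} use a loss that depends on the learning rate, as the definition of $\rc$ permits. We have not determined the leading constants in Theorem \ref{thm:three} for alphabets other than the binary one.

\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem:angles}]
Let $x=\proj(y)$, and suppose first that $q_1>0$. Since $\Q$ contains all sign vectors, $\|x\|\ge\|y\|_1/\sqrt n\ge\|y\|/\sqrt n$. The choice $y=e_1$ gives the upper bound on $c_\Q$. If $a,b\in\A^n$ are not parallel, then $a_i/b_i\ne a_j/b_j$ for at least $n-1$ pairs $i<j$. Hence
\[
q_m^4n^2\sin^2\angle(a,b)\ge\sum_{i<j}(a_ib_j-a_jb_i)^2\ge c(n-1).
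\]

Now let $q_1=0$. Testing (\ref{eq:proj}) with ternary vectors gives
\begin{equation}\label{eq:marc}
\sum_{i\in S}|y_i|\le\sqrt{|S|}\,\|x\|\qquad\text{for every index set } S.
\end{equation}
Order the coordinates so that $|y_j|$ is nonincreasing. Summation by parts gives $\|y\|^2\le\|x\|\sum_j\omega_j|y_j|\le\Omega_n\|x\|\|y\|$. For the upper bound take $y=(\omega_j)_{j\le n}$. If $b\in\A^n$ has $n_l$ entries of modulus $q_l$, then $\la y,b\ra\le\sum_{l\ge2}q_l\sqrt{n_l}\le\sqrt{m-1}\,\|b\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Form $x'$ from $x$ by copying $x_i$ into position $j$, and $x''$ by copying $x_j$ into position $i$. Both lie in $\Q$. With $\eta=(x_i^2-x_j^2)/\|x\|^2$, (\ref{eq:proj}) gives
\[
2\|x\|^2-(x_i-x_j)(y_i-y_j)=\la y,x'+x''\ra\le\|x\|^2\big(\sqrt{1+\eta}+\sqrt{1-\eta}\big)\le\|x\|^2\Big(2-\frac{\eta^2}4\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
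Let $P$ be the projection onto the convex cone $\mathcal K$. The function $\dis(\cdot,\mathcal K)^2$ is convex, with $2$-Lipschitz gradient $2(w-Pw)$. So $f\in\F_\rho$, its minimizer is $0$, and
\[
\nabla f(w)=(1-\rho)w+2\rho(w-Pw)=w-\rho(2Pw-w).
\]
We work in a plane containing $e$ and $w$. The vector $w-Pw$ is zero, or an outer normal of $\mathcal K$ on the side of $w$, or $w$ itself. This gives (b).

Let $\angle(w,e)=\theta+\psi$ with $0\le\psi\le(\pi-\theta)/2$. Then $2Pw-w$ is the reflection of $w$ in a boundary ray of $\mathcal K$. It has norm $\|w\|$ and makes the angle $\psi$ with $e$. The case $\psi=0$ gives (a). For (c), use $\sin\theta\ge1-\cos\theta\ge\rho-\cos\theta\ge0$ and $\cos\psi+\sin\psi\ge1$:
\[
\frac{\la\nabla f(w),e\ra}{\|w\|}=-(\rho-\cos\theta)\cos\psi-\sin\theta\sin\psi\le-(\rho-\cos\theta).
\]
For $\psi\ge(\pi-\theta)/2$ the quotient equals $(1+\rho)\cos(\theta+\psi)$, which decreases in $\psi$.
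\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nozero}]
Normalize $q_1=1$. Let $\one'=\one-e_1$ and $x^*=qe_1+\one'$. For $s\ge1$ and $j\ge2$, put $w_j=s(x^*-2e_j)-x^*$. Its norm does not depend on $j$. For $s$ near $1$, define
\[
A=\frac{2s\|x^*\|}{\|w_j\|-(s-1)\|x^*\|},\qquad D=\frac{A+n-1}{q},\qquad d=De_1-\one',\qquad \rho=\frac{A}{\|x^*\|\|d\|}.
\]
Then $\la d,x^*\ra=A$ and $\la d,w_j\ra=(s-1)A+2s=A\|w_j\|/\|x^*\|$. So $x^*$ and all the $w_j$ make the same angle $\theta=\arccos\rho$ with $d$. At $s=1$ we have $D=D_0$ and $\rho=(D_0^2+n-1)^{-1/2}$.

Let $f=f_{d/\|d\|,\theta,\rho}(\cdot-x^*)$, and let $\Pi$ be the orthogonal projection onto $d^\perp$. By Lemma \ref{lem:cone}(a), $\nabla f(x^*+w)=\Pi w$ when $w$ is one of the $w_j$ or a positive multiple of $x^*$. It suffices to find, for each small $\epsilon>0$ and all small $\gamma$, a number $s\in(1,1+\epsilon)$ for which $f$ has an orbit with $x^k\not\to x^*$.

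Put $h=2s/(n-1)$ and $\Xi=hD/(D+q)-(s-1)$. For small $\epsilon$, the function $\Xi$ is continuous and positive on $[1,1+\epsilon]$. The vector $(\Xi+s-1)x^*-h\one'$ is parallel to $d$, while $h\one'-2se_2$ is orthogonal to $d$. Hence
\begin{equation}\label{eq:balance}
\Pi(w_2+\Xi x^*)=h\big(\one'-(n-1)e_2\big).
\end{equation}
Fix an integer $N>2\max\Xi/\epsilon$. For $\gamma<1$, set
\[
\vartheta=1-\frac{\gamma}{n\|x^*\|^2},\qquad \mu=1-\gamma(1-\rho^2),\qquad \tau_i=\vartheta(s-1)\mu^{i-N-1}.
\]
By the intermediate value theorem, we can choose $s\in(1,1+\epsilon)$ with $\sum_{i=1}^N\tau_i=\Xi$.

Write $\ell(y)=\la y,x^*\ra/\|x^*\|^2$ and $\zeta=\gamma(s-1)/(2n)$. Define $y^0$ by $\ell(y^0)=1+\tau_{N+1}$ and $y_j^0=(j-2)\gamma h-\zeta$ for $j\ge2$. Let
\[
y^1=y^0-\gamma\Pi w_2,\qquad y^{i+1}=y^i-\gamma\tau_i\Pi x^*\quad(1\le i\le N).
\]
By (\ref{eq:balance}), $y^{N+1}$ is obtained from $y^0$ by a cyclic shift of the coordinates $2,\dots,n$. Since $\ell(\Pi x^*)=1-\rho^2$, backward induction gives $\ell(y^i)=1+\tau_i$ for $1\le i\le N+1$.

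We check that these points are BinaryConnect iterates. Their first coordinates are bounded below by a positive number, and their other coordinates are $O(\gamma)$. The lines of $\Q$ nearest to $e_1$ are exactly those through $(q,\pm1,\dots,\pm1)$. So for small $\gamma$, each $y^i$ is projected onto the line of this form that matches its signs.

Since $0<\zeta<\gamma h$, only the second coordinate of $y^0$ is negative. The corresponding scale is $\ell(y^0)+2\zeta/\|x^*\|^2=s$, so $x^0=x^*+w_2$. For $j\ge2$ we have $(\Pi x^*)_j>1$. Therefore $y_j^i\ge y_j^{N+1}+\gamma\tau_N\ge-\zeta+\gamma\tau_N>0$ for $1\le i\le N$, and $x^i=(1+\tau_i)x^*$, as required.

Both $f$ and $\Q$ are invariant under the shift. So the orbit is periodic, and it contains $x^0\ne x^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
We may assume that $n$ is large and that $q_2=1$. Then $q=q_m>1$ is the largest ratio of two positive levels. Let $q'$ be the second largest such ratio. Put $K=\lfloor(q-q')\sqrt n\rfloor$, $N=n-1-K$ and $D=q^2+N$. Write $(X;A;V)$ for the vector with one entry $X$, then $N$ entries $A$, then $K$ entries $V$. Set $x^*=(1;1;1/q)\in\Q$ and $\tilde y=(Y;a;v)$, where
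\[
Y=\frac{\sqrt N}2,\qquad a=1-\frac{q(Y-q)}N,\qquad v=\frac1{1+\sqrt{1+K/D}}.
\]
The projections of $\tilde y$ onto the lines through $(q;1;0)$ and $(q;1;1)$ are
\[
p^0=(q;1;0),\qquad p^1=\sqrt{D/(D+K)}\,(q;1;1).
\]
Both have norm $\sqrt D$, so they are equally far from $\tilde y$.

\emph{These are exactly the nearest points of $\Q$.} Any nearest point has nonnegative entries. By Lemma \ref{lem:gap}, it has the form $(X;A;V)$ with $X\ge A\ge V$. Comparison with $p^0$ gives
\[
(Y-X)^2+N(A-a)^2\le(Y-q)^2+K/4+O(1).
\]
The right side is $N/4+O(\sqrt N)$, so $1/3\le A\le2$, and then $X\le qA\le2q$. Using the inequality again, we get $A=1+o(1)$ and $(q-X)\sqrt N\le K/4+O(1)$. Thus $X/A>q'$ for large $n$, which forces $X/A=q$. So $A$ is the smallest positive level at the chosen scale, and $V\in\{0,A\}$. This proves the claim.

\emph{The loss.} Let $\pi_1=1/q$, $\pi_0=1-\pi_1$ and $\tilde x=\pi_0p^0+\pi_1p^1$. Since $\|p^1-(q;1;1)\|=\sqrt{D+K}-\sqrt D\le C$, we have $\|\tilde x-x^*\|\le C$. In contrast, $r=\frac12\min_i\|p^i-x^*\|\ge cn^{1/4}$. Fix a smooth function $\varphi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$, and let
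\[
f(x^*+w)=\tfrac12\|w\|^2-\varphi(\|w\|/r)\,\la\tilde x-x^*,w\ra.
\]
The Hessian of the last term has norm at most $C/r$. So $f\in\F_\rho$ for some $\rho\le Cn^{-1/4}$, and its minimizer is $x^*$. Near $p^0$ and $p^1$ we have $\nabla f(x)=x-\tilde x$.

\emph{A trapped orbit.} Let $u^i=p^i/\sqrt D$, and let $y=\tilde y+z$ with $z\in\mathrm{span}(u^0,u^1)$ and $\|z\|\le\epsilon$. For small $\epsilon$, the projection is $x=p^i+\la z,u^i\ra u^i$, where $i$ maximizes $\la z,u^i\ra$. The next displacement $z-\gamma(x-\tilde x)$ lies in the same plane, and
\[
\la z,x-\tilde x\ra=\la z,u^i\ra^2+\pi_{1-i}\sqrt D\,\la z,u^i-u^{1-i}\ra>0\qquad(z\ne0).
\]
By compactness, this quantity has a positive lower bound on $\epsilon/2\le\|z\|\le\epsilon$. For all small $\gamma$, a step from this annulus therefore decreases $\|z\|$, and a step from $\|z\|\le\epsilon/2$ has length at most $\epsilon/2$. So the orbit of $\tilde y$ stays in the disc, and $\|x^k-x^*\|\ge r$ for all $k$.
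\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The case $z=0$ follows from $\la y,x\ra=\|x\|^2$ and $\rho_\circ\le c_\Q$. Otherwise we scale so that $\|z\|=1$.

Put $\varrho=\rho_\circ^2$. The bisector of two closest lines makes an angle of at least $\theta_{\min}/2$ with every line of $\Q$. So $\tan^2\theta_{\max}\ge\delta^2/(1-\delta^2)$, which gives
\[
2\varrho\le1-\delta.
\]
Let $s=\|x\|$, $\xi=s-\la y,z\ra\ge0$ and $\eta=\sin(\frac12\angle(x,z))$, with $\eta=0$ if $x=0$. Either $\eta=\xi=0$ or $\eta\ge\delta$. By (\ref{eq:proj}) and $\|y\|^2\le s^2(1+\tan^2\theta_{\max})$,
\[
\|w\|^2=(s-1)^2+4s\eta^2,\qquad \la g,w\ra=(s-1)(s-a)+2as\eta^2+\xi,\qquad \varrho\|g\|^2\le P+2a\varrho\xi,
\]
where $P=(1-\varrho)\beta^2s^2+\varrho(s-a)^2$. Write $v=|s-1|$.

\emph{Case 1: $a=1-\beta$, or $a=1+\beta$ and $s\le1$.} In the first alternative, the hypothesis gives $s\ge1$. In both, $b:=|s-a|=v+\beta=\beta s+av$, and $\la g,w\ra=I+\xi$ with
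\[
I=vb+2as\eta^2\ge\tfrac a2\|w\|^2\ge\tfrac14\|w\|^2.
\]
Since $b\ge\beta s$, we have $P\le b^2$ and
\[
P=\beta^2s^2+\varrho av(b+\beta s)\le\beta^2s^2+(1-\delta)avb.
\]
Since $a\delta\ge\beta$, we also have $\beta^2s^2\le\beta^2s(v+1)\le\delta avb+a^2s\delta^2$. So $P\le avb+a^2s\eta^2$ whenever $\eta\ne0$. It follows that
\[
I^2=v^2b^2+4s\eta^2(avb+a^2s\eta^2)\ge P\|w\|^2.
\]
Hence $(I+\xi)^2\ge(P+a\xi)\|w\|^2\ge\varrho\|g\|^2\|w\|^2$.

\emph{Case 2: $a=1+\beta$ and $s>1$.} The hypothesis gives $\xi\ge v>0$, so $\eta\ge\delta$. Let $J=v^2+2s\eta^2$. Then $\la g,w\ra\ge J+\xi-\beta v\ge J\ge\frac12\|w\|^2$, and $J^2\ge(\frac34v^2+s\eta^2)\|w\|^2$. Therefore
\[
\la g,w\ra^2\ge\big(\tfrac34v^2+s\delta^2+\xi-\beta v\big)\|w\|^2.
\]
We must show that the bracket is at least $P+2a\varrho\xi$. As $2a\varrho\le1$, it suffices to take $\xi=v$. The difference is then
\[
(\delta^2-\beta^2)+\big(\delta^2+1-2\varrho-\beta-2(1-\varrho)\beta^2\big)v+\big(\tfrac34-\varrho-(1-\varrho)\beta^2\big)v^2.
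\]
Each coefficient is nonnegative, because $\beta\le\delta$, $1-2\varrho-\beta\ge\delta-\beta=\delta\beta$, and $\beta,\varrho\le\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $M=|\A|$. The values of the pair $(x_i^*,x_i)$ split the indices into at most $M^2$ classes. On one class, the restriction of $x^*$ has norm at least $R/M$. Let $t=x_i/x_i^*$ on that class. Then $|t-1|\le M\epsilon$ and $\|h\|\le(M+1)\epsilon R$. For small $\epsilon_0$ we have $t\in[\frac12,2]$ and $\|x\|\le2R$.

The ratio $s/t=x_i^*/b_i$ lies in a finite set determined by $\A$, and it equals $1$ if $m=2$. This proves the first assertion of (a). It follows that
\[
|\la h,u\ra|\le q\|h\|_1/R\le C\|h\|^2/R\le C\epsilon\|h\|.
\]
Since $h$ is constant on each class, (\ref{eq:marc}) and the Cauchy--Schwarz inequality give $|\la y,h\ra|\le M\|x\|\|h\|$. By (\ref{eq:proj}), $tR\la y-x,u\ra=\la x-y,h\ra$. This completes (a).

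For (b), let $x_i>x_j$. If $x_j\ne-x_i$, Lemma \ref{lem:gap} gives $y_i-y_j\ge cR^{-2}$. If $x_j=-x_i$, then $y_i\ge x_i/2$ and $y_j\le-x_i/2$ because $0\in s\A$, and the same bound follows. Within a block, $z_i-z_j=y_i'-y_j'\ge(c-2\epsilon)R^{-2}$, which is positive for small $\epsilon_0$.

Next, $z-(y-tx^*)=(y'-y)^\perp-\la y-x+h,u\ra u$ and $\|u\|_\infty\le q/R$. So for small $\epsilon_0$,
\begin{equation}\label{eq:sup}
\|z-(y-tx^*)\|_\infty\le C\epsilon\le\min\{1,c_0/4\}.
\end{equation}
On a regular block we have $|y_i-x_i|\le|y_i-tx_i^*|$, that is, $(y_i-tx_i^*)h_i\ge h_i^2/2$. For $x'\in t\A^n$, (\ref{eq:proj}) gives $\la y-x',x-x'\ra\ge\frac12\|x-x'\|^2$. The nonzero entries of $h$ and of $x-x'$ have modulus at least $c_0$. So (\ref{eq:sup}) turns these two inequalities into those of (c) and (d). The rest of (c) is immediate from the definition.

Finally, $|z_i-y_i|\le C_0+1$, and $|y_i|\le\|x\|\le2R$ by (\ref{eq:marc}). If $|z_i|>B$, then $\sign(z_i)y_i>C_0\ge sq$, so $y_i$ is rounded to the extreme level. This proves (e).
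\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Let $M=|\A|$. Given $z$, let $r(i)$ be the rank of $|z_i|$, in decreasing order, among the indices with the same block and the same sign as $i$. Ties are ordered arbitrarily. Let $\alpha_1\ge\alpha_2\ge\dots\ge0$, and let $\psi$ be convex, nondecreasing and differentiable on $[0,\infty)$ with $\psi(0)=0$. The function
\begin{equation}\label{eq:rank}
z\mapsto\sum_i\alpha_{r(i)}\psi(|z_i|)
\end{equation}
is the sum, over blocks $T$ and both signs, of $\max_\pi\sum_{i\in T}\alpha_{\pi(i)}\psi((\pm z_i)_+)$, where $\pi$ runs over the orderings of $T$. So it is convex, and it has the subgradient with entries $\sign(z_i)\alpha_{r(i)}\psi'(|z_i|)$.

In the situation of Lemma \ref{lem:local}, let $K$ be the number of nonzero entries of $h$. Parts (a)--(c) of that lemma give the following fact.
\begin{itemize}
\item[$(*)$] In a regular block, the indices with $h_i>0$ have $z_i\ge c_0/4$, and they hold the first ranks among the positive entries of $z$. The symmetric statement holds for $h_i<0$.
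\end{itemize}

\emph{Step 1: the sorted norm.} Let $F_0$ be (\ref{eq:rank}) with $\alpha_r=\omega_r$ and $\psi(v)=v$, and let $g^0$ be its subgradient. Then $\|g^0\|\le\sqrt{2M}\,\Omega_n\le C\Gamma_n$. On a block $T$ we have $\sum_{i\in T}|g_i^0|\le2\sqrt{|T|}$, and $|T|\le CR^2$ if $x^*\ne0$ on $T$. Thus $g^0$ satisfies (\ref{eq:pot}). If every irregular block has at most $\ell$ elements, then $(*)$ and $\omega_1+\dots+\omega_j=\sqrt j$ give
\begin{equation}\label{eq:g0}
\la g^0,h\ra\ge c_0\sqrt K-C\sqrt\ell.
\end{equation}
If $m=2$, we may take $\ell=0$. Since $\|h\|\le C_0\sqrt K$, the function $F=(C_0/c_0)F_0$ then has all the required properties.

\emph{Step 2: a correction for blocks of size $\ell$.} Choose $C_1$, and then an integer $C_2$, such that
\[
c_0C_1\ge MBC_0+1,\qquad \tfrac14c_0^2(C_2-M)\ge MBC_0+C_0C_1+1.
\]
For an integer $\ell\ge1$, let $G_\ell$ be the sum of two nonnegative convex functions. The first is (\ref{eq:rank}) with $\alpha_r=1_{r\le C_2\ell}$ and $\psi'(v)=\min\{v,B\}$. The second is
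\[
\max\Big\{\sum_i\big(a_i(|z_i|-B)-\tfrac12a_i^2\big):\ 0\le a_i\le2R,\ \sum_ia_i\le C_1\ell\Big\}.
\]
The maximizer satisfies $a_i\le(|z_i|-B)_+$. The function $G_\ell$ has the subgradient
\begin{equation}\label{eq:gl}
g_i^\ell=\sign(z_i)\big(1_{r(i)\le C_2\ell}\min\{|z_i|,B\}+a_i\big).
\end{equation}
We have $\|g^\ell\|_1\le C\ell$ and $\|g^\ell\|_\infty\le CR$, so $\|g^\ell\|\le C\sqrt\ell\,n^{1/4}$. Hence $\ell^{-1/2}g^\ell$ satisfies (\ref{eq:pot}) whenever $\ell\le CR^2$.

We claim that, if every irregular block has at most $\ell$ elements, then
\begin{equation}\label{eq:claim}
\la g^\ell,h\ra\ge c\min\{\ell,K\}.
\end{equation}
Consider the first summand in (\ref{eq:gl}). Its contribution from the irregular blocks is at least $-MBC_0\ell$. By $(*)$, its contribution from an index in a regular block is nonnegative, and is at least $c_0^2/4$ if $h_i\ne0$ and $r(i)\le C_2\ell$. If $K>C_2\ell$, there are at least $(C_2-M)\ell$ such indices. The $a_i$ contribute at least $-C_0C_1\ell$. So in this case $\la g^\ell,h\ra\ge\ell$.

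Now let $K\le C_2\ell$. By $(*)$ and Lemma \ref{lem:local}(c), every $i$ with $h_i\ne0$ has $r(i)\le C_2\ell$. Let $O=\{i:|z_i|>B\}$ and $\Delta=(s-t)q$. For $i\notin O$ we have $g_i^\ell h_i=z_ih_i$. For $i\in O$, Lemma \ref{lem:local}(e) gives
\[
\sign(z_i)h_i=\Delta+\tau_i,\qquad\text{where }\tau_i=tq-\sign(z_i)tx_i^*\in[0,2C_0].
\]
Three cases cover all possibilities.
\begin{itemize}
\item Suppose $\sum_ia_i<C_1\ell$. Since $\|z\|_\infty\le2R+B$, we have $a_i=(|z_i|-B)_+$ for all $i$. Then $\la g^\ell,h\ra=\la z,h\ra\ge\frac14\|h\|^2$, by Lemma \ref{lem:local}(d) with $x'=tx^*$.
\item Suppose $\sum_ia_i=C_1\ell$ and $\Delta>0$. Then $\Delta\ge c_0$, and $\la g^\ell,h\ra\ge(c_0C_1-MBC_0)\ell\ge\ell$.
\item Suppose $\Delta\le0$. Apply Lemma \ref{lem:local}(d) with $x_i'=tq\,\sign(z_i)$ on $O$ and $x_i'=tx_i^*$ elsewhere. This gives
\[
\sum_{i\notin O}\big(z_ih_i-\tfrac14h_i^2\big)+\sum_{i\in O}\big((|z_i|-\tau_i)\Delta-\tfrac14\Delta^2\big)\ge0.
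\]
For $i\in O$, we can write $g_i^\ell h_i=\nu_i(\Delta+\tau_i)$ with $\nu_i\in[B,|z_i|]$; this is trivial if $h_i=0$. Hence
\[
g_i^\ell h_i-\tfrac14h_i^2\ge(|z_i|-\tau_i)\Delta-\tfrac14\Delta^2+\tau_i\big(B+\tfrac12\Delta-\tfrac14\tau_i\big).
\]
The last term is nonnegative because $|\Delta|\le C_0$. Summing, we get $\la g^\ell,h\ra\ge\frac14\|h\|^2$.
\end{itemize}
Since $\|h\|^2\ge c_0^2K$, this proves (\ref{eq:claim}).

\emph{Step 3: combining the block sizes.} Number the blocks on which $x^*\ne0$ so that their sizes satisfy $\ell_1\le\dots\le\ell_J$. Here $J<M$. For a constant $W\ge1$, put
\[
F=\frac{C_0}{c_0}\Big(F_0+\sum_{i=1}^JW^i\ell_i^{-1/2}G_{\ell_i}\Big),
\]
and let $g$ be the corresponding sum of subgradients. If all blocks are regular, (\ref{eq:g0}) and (\ref{eq:claim}) give $\la g,h\ra\ge C_0\sqrt K$.

Otherwise, let $j$ be the largest index of an irregular block, so that $K\ge\ell_j$. We estimate the contribution of each term inside the parentheses. By (\ref{eq:claim}), the terms with $i>j$ contribute nonnegative amounts, and the term with $i=j$ contributes at least $cW^j\sqrt{\ell_j}$. By $\|g^\ell\|_1\le C\ell$ and (\ref{eq:g0}), the terms with $i<j$ and $F_0$ together contribute at least $c_0\sqrt K-CW^{j-1}\sqrt{\ell_j}$. These constants $c,C$ do not depend on $W$. Taking $W\ge C/c$, we obtain $\la g,h\ra\ge C_0\sqrt K\ge\|h\|$. Since $W$ depends only on $\A$, (\ref{eq:pot}) holds as well.
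\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(i) Put $a=c_\Q(c_\Q-\rho)$. By (\ref{eq:sector}) and (\ref{eq:proj}),
\[
\la y,\nabla f(x)\ra\ge\la y,x\ra-\rho\|x\|\|y\|-2\|x^*\|\|y\|\ge a\|y\|^2-2\|x^*\|\|y\|\ge\frac a2\|y\|^2-\frac2a\|x^*\|^2.
\]
Also $\|\nabla f(x)\|^2\le8\|y\|^2+8\|x^*\|^2$. So for $\gamma_k\le a/16$,
\begin{equation}\label{eq:drift}
\E\|y^{k+1}\|^2\le\Big(1-\frac{a\gamma_k}2\Big)\E\|y^k\|^2+\gamma_k\Big(\Big(\frac4a+8\Big)\|x^*\|^2+\sigma^2\Big),
\end{equation}
and the claim follows by induction.

(ii) Choose a unit vector $e$ that attains $\theta_{\max}$. Every nonzero $x\in\Q$ makes an angle of at least $\theta_{\max}$ with $e$. Let $f=f_{e,\theta_{\max},\rho}-\la e,\cdot\ra$ and $\eta=c_\Q(\rho-c_\Q)$. Lemma \ref{lem:cone}(c) gives $\la\nabla f(x^j),e\ra\le-1-\eta\|y^j\|$. With $S_k=\sum_{j<k}\gamma_j$ and $Z_k=\sum_{j<k}\gamma_j\la\xi^j,e\ra$, we obtain
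\[
\|y^k\|\ge\la y^k,e\ra\ge\la y^0,e\ra+S_k-Z_k+\eta\sum_{j<k}\gamma_j\|y^j\|.
\]
Since the $\gamma_j$ are bounded, $\sum_j\gamma_j^2/S_{j+1}^2<\infty$. Martingale convergence and Kronecker's lemma then give $Z_k/S_k\to0$ almost surely. Thus $\|y^k\|\to\infty$, and for all large $k$,
\[
\|y^k\|\ge U_k:=1+\eta\sum_{j<k}\gamma_j\|y^j\|.
\]
For these $k$ we have $U_{k+1}\ge(1+\eta\gamma_k)U_k$. As $\|x^k\|\ge c_\Q\|y^k\|$, part (ii) follows. Hence $\rb=c_\Q$, and Lemma \ref{lem:angles} gives the two stated values.

Finally, let $\rho>c_\Q$, take any $x^*\in\Q$, and let $f=f_{e,\theta_{\max},\rho}(\cdot-x^*)$. Then $\la\nabla f(x^k),e\ra\le-\eta\|y^k\|+2\|x^*\|$. So every orbit with $\la y^0,e\ra>2\|x^*\|/\eta$ diverges, and $\rc\le c_\Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Let $V(y)=\frac12\|y-x^*\|^2+\beta|\la y-x^*,x^*\ra|$. Consider one step $y'=y-\gamma\nabla f(x)$, and put $w=x-x^*$. Choose $a\in\{1\pm\beta\}$ with $(1-a)\la y'-x^*,x^*\ra\ge0$, and let $g=y-ax^*$. By (\ref{eq:sector}),
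\[
V(y')-V(y)\le\la g,y'-y\ra+\tfrac12\|y'-y\|^2\le-\gamma\la g,w\ra+\gamma\rho\|g\|\|w\|+2\gamma^2\|w\|^2.
\]
If $(1-a)\la y-x^*,x^*\ra\ge0$, let $z=x^*$. Otherwise, let $z$ be the orthogonal projection of $y$ onto $\R x^*$. In the second case $\la\cdot-x^*,x^*\ra$ vanishes somewhere on the segment $[y,y']$. So in both cases $\|z-x^*\|\le\|y'-y\|\le2\gamma\|w\|$.

Lemma \ref{lem:key} applies to $\tilde g=y-az$ and $\tilde w=x-z$. We have $\|\tilde w-w\|\le2\gamma\|w\|$ and $\|\tilde g-g\|\le3\gamma\|w\|$. Since $\gamma\le1/90$, the second inequality of the lemma gives $\|g\|\ge\|w\|/5$. The first then gives
\[
\la g,w\ra-\rho_\circ\|g\|\|w\|\ge-2\|g\|\|\tilde w-w\|-2\|\tilde g-g\|\|\tilde w\|\ge-35\gamma\|g\|\|w\|.
\]
Therefore
\[
V(y')-V(y)\le-\gamma(\rho_\circ-\rho-45\gamma)\|g\|\|w\|\le-\frac{\gamma(\rho_\circ-\rho)}{10}\|w\|^2,
\]
and $\sum_k\|x^k-x^*\|^2<\infty$.

For binary weights, $\delta=n^{-1/2}$ and $\tan^2\theta_{\max}=n-1$. So
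\[
\rho_\circ^{-2}=1+(n-1)(\sqrt n+1)^2=(n-1+\sqrt n)^2+n-1,
\]
which matches Proposition \ref{prop:nozero} with $q=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
The three upper bounds follow, in order, from Proposition \ref{prop:nozero}, Theorem \ref{thm:stab} and Proposition \ref{prop:multi}. If $q_1>0$, Theorem \ref{thm:binary} and Lemma \ref{lem:angles} give $\rc\ge\rho_\circ\ge\beta c_\Q\ge c/n$.

It remains to prove $\rc\ge c/\Gamma_n$ when $q_1=0$. If $x^*=0$, then (\ref{eq:drift}) gives convergence for all $\rho<1/\Omega_n$. Otherwise, we replace $f$ by $\tau^{-2}f(\tau\,\cdot)$ for a suitable $\tau>0$, which only rescales the orbits, and assume $x^*\in\A^n$. Let
\[
\gamma\le\min\big\{\tfrac18,\ \Gamma_n^{-1},\ \tfrac12(q\sqrt n)^{-3}\big\}.
\]
Consider one step $y'=y-\gamma\nabla f(x)$ with $w=x-x^*\ne0$. Put $z=(y')^\perp$, and let $g=g(z)$ be given by Lemma \ref{lem:pot}. We follow three functions,
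\[
V_1(y)=|\la y-x^*,u\ra|,\qquad V_2(y)=F(y^\perp),\qquad V_3(y)=\|y-x^*\|.
\]
Their increments satisfy
\begin{align*}
V_1(y')-V_1(y)&\le\gamma\big(-|\la w,u\ra|+2|\la y-x,u\ra|\big)+\gamma\rho\|w\|,\\
V_2(y')-V_2(y)&\le-\gamma\la g,x^\perp\ra+C\gamma\rho\Gamma_n\|w\|,\\
V_3(y')-V_3(y)&\le-\gamma\frac{\|w\|^2}{4V_3(y)}+\gamma\rho\|w\|.
\end{align*}
For the first line, note that $\la y'-x^*,u\ra$ is within $\gamma\rho\|w\|$ of $(1-\gamma)\la y-x^*,u\ra+\gamma\la y-x,u\ra$, and that $V_1(y)\ge|\la w,u\ra|-|\la y-x,u\ra|$. The second line is the subgradient inequality at $z$, combined with (\ref{eq:sector}) and (\ref{eq:pot}). The third follows from (\ref{eq:sector}), (\ref{eq:proj}) and the inequality $b-a\le(b^2-a^2)/(2a)$ for $a>0$.

\emph{Near the minimizer.} Suppose $\|w\|\le\epsilon R$, where $\epsilon\le\epsilon_0$. Then $\|y'-y\|\le2\gamma\epsilon R\le\epsilon R^{-2}$, so Lemma \ref{lem:local} applies. Since $x^\perp=w^\perp=h^\perp$,
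\[
\la g,x^\perp\ra=\la g,h\ra-\la g,u\ra\la h,u\ra\ge(1-C\epsilon)\|h\|.
\]
Fix $\epsilon$, depending only on $\A$, so that this is at least $\|h\|/2$. Recall that $|\la y-x,u\ra|\le C\|h\|$, and note that $\|w\|\le|\la w,u\ra|+\|h\|$. So for a large constant $C_3$, the increment of $V_1+C_3V_2$ is at most $-\gamma\|w\|$, apart from the terms containing $\rho$. Apart from such a term, $V_3$ does not increase.

\emph{Far from the minimizer.} Suppose $\|w\|>\epsilon R$, so that $\|x\|+R\le C\|w\|$. If $g_ix_i<0$, then $z_iy_i\le0$, and since $0\in\A$ we have $|x_i|\le2|y_i|\le2|y_i-z_i|$. Now $y-z=\la y,u\ra u+(y-y')^\perp$ and $|\la y,u\ra|\le\|x\|$. So (\ref{eq:pot}) gives
\[
\la g,x^\perp\ra\ge-2\sum_i|g_i||y_i-z_i|-|\la g,u\ra|\,\|x\|\ge-C\|x\|-C\gamma\Gamma_n\|w\|\ge-C\|w\|.
\]
Also $|\la y-x,u\ra|\le2\|x\|$. Apart from the terms containing $\rho$, the increment of $V_1+C_3V_2$ is therefore at most $C\gamma\|w\|$. By Lemma \ref{lem:angles}, $V_3(y)\le\Omega_n\|x\|+R\le C\Omega_n\|w\|$. So, with the same proviso, the increment of $\Omega_nV_3$ is at most $-c\gamma\|w\|$.

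\emph{Conclusion.} For a large constant $C_4$, the nonnegative function $V=V_1+C_3V_2+C_4\Omega_nV_3$ satisfies, in both regions,
\[
V(y')-V(y)\le-\gamma(1-C\rho\Gamma_n)\|w\|.
\]
If $\rho<1/(C\Gamma_n)$, it follows that $\sum_k\|x^k-x^*\|<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relax}]
Put $\nu=\lambda/(1+\lambda)$. The two bounds in the theorem are $\rho_1=\sqrt{1-\nu^2/(2-\nu)^2}$ and $\rho_2=\sqrt{1-\nu^2}$.

\emph{Lower bounds.} By (\ref{eq:proj}), $\|\proj(y)-y/2\|=\|y\|/2$. Hence $\|x-(1-\nu/2)y\|=\nu\|y\|/2$. This implies $\cos\angle(x,y)\ge\rho_1$ and $(1-\nu)\|y\|\le\|x\|\le\|y\|$. For $\rho<\rho_1$, the proof of Theorem \ref{thm:stab}(i) now applies with $a=(1-\nu)(\rho_1-\rho)$.

If $x^*\in\Q$, then $\|x-y\|\le\nu\|y-x^*\|$, so $\cos\angle(x-x^*,y-x^*)\ge\rho_2$. For $\rho<\rho_2$, (\ref{eq:sector}) gives
\[
\|y^{k+1}-x^*\|^2\le\big(1-2\gamma(1-\nu)(\rho_2-\rho)+16\gamma^2\big)\|y^k-x^*\|^2.
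\]
So $y^k$ and $x^k$ tend to $x^*$ when $\gamma$ is small.

\emph{Sharpness of $\rho_1$.} From now on $\A=\{\pm1\}$. Let $t=\lfloor n/(2+\lambda)\rfloor$ and $e=t^{-1/2}(e_1+\dots+e_t)$. Every nearest point $p$ of $e$ has $\la p,e\ra=\|p\|^2=t/n$. So every relaxed quantization of $e$ makes the same angle $\theta$ with $e$, and
\[
\cos\theta=\frac{1+\lambda t/n}{\sqrt{1+\lambda(2+\lambda)t/n}}\to\rho_1\qquad(n\to\infty).
\]
Take $\rho>\cos\theta$ and $f=f_{e,\theta,\rho}$. Write $y=\tau e+z$ with $z\perp e$. The projection has a closed graph, and both it and $\nabla f$ are positively homogeneous. By Lemma \ref{lem:cone}(a), there are therefore $\epsilon,\eta\in(0,1)$ such that $\la\nabla f(x),e\ra\le-\eta\tau$ whenever $\|z\|\le\epsilon\tau$.

If $b$ is the sign vector of $\proj(y)$, then $\la z,b\ra=\|y\|_1-\tau\la e,b\ra\ge0$, since $\|y\|_1\ge\tau\sqrt t$. So $\la z,x\ra\ge0$, and Lemma \ref{lem:cone}(b) gives $\la z,\nabla f(x)\ra\ge0$. The next iterate thus satisfies $\tau'\ge(1+\gamma\eta)\tau$ and $\|z'\|^2\le(\epsilon^2+8\gamma^2)\tau^2$. For $\gamma\le\epsilon^2\eta/4$, the cone $\|z\|\le\epsilon\tau$ is invariant, and every nonzero orbit in it diverges.

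\emph{Sharpness of $\rho_2$.} Choose coprime integers $0<j<t$ for which $\mu=1-2j/t$ is close to $\nu$. Index $\R^t$ by $0,\dots,t-1$ modulo $t$, and define the shift $(Sv)_i=v_{i-j}$. Let $b_i=-1$ for $i<j$, and $b_i=1$ otherwise. The operator $I-S$ is invertible on vectors of mean zero. So for small $\gamma\ge0$ there is a mean-zero vector $v^\gamma$, continuous in $\gamma$, with
\[
(I-S)v^\gamma=\gamma(1-\nu)v^\gamma+b-\mu\one.
\]
One checks that $v_i^0+\mu=(2(i-j)+1)/t$. Hence $v^\gamma+\mu\one$ has sign vector $b$ for small $\gamma$.

Let the first $t$ coordinates of $y$ be $\hat y=\gamma\nu s(v^\gamma+\mu\one)$, and let the others equal $a$, where
\[
(1-\nu)a+\nu s=1,\qquad ns=(n-t)a+\gamma\nu s\|v^\gamma+\mu\one\|_1.
\]
The solution of this linear system satisfies $a,s\to1$ as $n\to\infty$, uniformly for small $\gamma$. Then $s=\|y\|_1/n$ is the scale of $\proj(y)$. So the first $t$ coordinates of $x$ are $\hat x=(1-\nu)\hat y+\nu sb$, and the others equal $1$.

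Take $x^*=\one$ and $e=-t^{-1/2}(e_1+\dots+e_t)$. Let $\theta=\angle(x-x^*,e)$ and $f=f_{e,\theta,\cos\theta}(\cdot-x^*)$. By Lemma \ref{lem:cone}(a), $\nabla f(x)$ vanishes on the last $n-t$ coordinates. On the first $t$, it equals $\hat x$ minus its mean, which is $(I-S)\hat y/\gamma$. One step therefore replaces $\hat y$ by $S\hat y$. By symmetry the orbit is periodic, and $x\ne x^*$. As $n\to\infty$ and $\gamma\to0$,
\[
\cos\theta\to\frac{1-\nu\mu}{\sqrt{1+\nu^2-2\nu\mu}}.
\]
The right side tends to $\rho_2$ as $\mu\to\nu$. Hence $\limsup_{n\to\infty}\rc(\Q,\lambda)\le\rho_2$.
\end{proof}

\end{document}
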